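# How Much Must a Stable Adaptive Controller Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign of the gain of a scalar plant is one bit of information. This paper finds the corresponding amount for a multivariable plant. Consider $x_{t+1}=ax_t+Bu_t+w_t$ in $n$ dimensions, with the state observed exactly, a known pole $a>1$, and an unknown orthogonal gain $B$. As $n$ grows, there is a sharp threshold at $\frac12n^2\log_2a$ bits of controller memory. Above it, one controller learns every such plant under bounded noise, and eventually holds the state within a constant multiple of the noise bound. Below it, for uniformly distributed noise and most $B$, every controller suffers exponentially large bursts forever.

Without noise we determine the entire tradeoff. With $N$ stored policies, each free to learn while it runs, the best worst-case overshoot is $a^{\max\{0,\,n-\sqrt{2\log_aN}\}}$, up to factors polynomial in $n$ and $a$. For large $a$ and suitably divisible $n$, the same leading term $\frac12n^2\log_2a$ governs stored policies for noise-free, uniformly controllable plants with $\|A\|\le a$ and both matrices unknown. Only memory is counted; the designs are not computationally efficient.

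## 1. Introduction

This paper asks how much an adaptive controller must store about its plant. Werbos [1] called for a universal adaptive controller under a strict cost constraint, which in the linear case allows on the order of $n^2$ weights. He singled out the sign of the gain as a basic obstacle. A scalar gain has two possible signs, whereas a matrix gain has a continuum of directions. He doubted that Nussbaum gains would extend usefully to that case, and expected a solution by multiple models to be very complicated at best.

These remarks raise a question which does not depend on any architecture. Could some design get by with far less than $n^2$ bits? If not, what is the true requirement, and what happens when it is not met?

We answer these questions for the plant which isolates the multivariable sign problem:

$$x_{t+1}=ax_t+Bu_t+w_t,\qquad a>1,\quad B\in O(n). \tag{1}$$

Here $O(n)$ is the group of orthogonal matrices, so that $O(1)=\{\pm1\}$. The requirement turns out to be

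$$\left(\tfrac12+o(1)\right)n^2\log_2a\quad\text{bits.} \tag{2}$$

The lower bound allows nonlinear, time-varying and randomized controllers, with unlimited computation and unlimited time to learn. It applies to any controller meant to be universal for a class containing (1). The upper bound is attained by a search followed by a rounded two-step linear feedback law.

Section 2 reviews earlier work, and section 3 states the three theorems. Section 4 proves the lower bounds for (1). Section 5 gives the designs which attain them. Section 6 treats plants in which both matrices are unknown. Section 7 interprets the results and describes their limits.

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mu$ for the uniform (Haar) probability measure on $O(n)$. The letters $C$ and $c$ denote positive constants which may change from line to line. They are absolute unless a dependence is indicated.

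## 2. The Costs of Multivariable Adaptive Control: Earlier Work

### 2.1. Universal Controllers and Multiple Models

Nussbaum [2] removed the need to know a scalar sign. Mårtensson [3] and Fu and Barmish [4] obtained stability for broad classes of plants by searching through candidate controllers. Anderson et al. [5] studied finite sets of controllers which cover a family of plants. The size of such sets has been determined for certain families of fixed controllers, for example by Fu [6] and, for scalar regulators, by Preiss and Sukhatme [7]. Those counts do not constrain a candidate which can itself learn.

Zames [8] proposed a theory of adaptation based on the information needed for a given performance. Raginsky [9] derived information-theoretic limits on the speed of adaptation.

### 2.2. Links to Other Lower Bounds

Chen and Hazan [10] proved that a controller with no prior knowledge must pay a cost $2^{\Omega(n)}$. In their setting this cost is paid once. Dereziński, Epperly and Meyer [11] proved that solving an orthogonal linear system without the transpose takes $n$ matrix-vector products. These are the closest earlier results. Both concern a learner which starts with nothing, the case $N=1$ below. To our knowledge, neither the threshold (2) nor the tradeoff in Theorem 2 was known.

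Data-rate theorems [12] count the bits per step which must be communicated about the state of a known plant. Han, Kostina and Hassibi [13] count communicated bits in adaptive regulation. Here the current state is available exactly, and we count what the controller retains.

### 2.3. Sources of the Methods

Lemma 1 rests on the hidden Haar property of [11]. Section 6.1 uses a Gaussian ensemble as in [10], with a new estimate strong enough to survive a union bound over $a^{cn^2}$ policies.

The two-step law is of the kind found in optimal phase-margin design [14]. The learning policy is a closed-loop version of GMRES [15], and the finite register is related to zooming quantizers [16].

Covering numbers of $O(n)$ are known up to factors $C^{n^2}$ [17], which are too coarse for (2). We instead combine random covering [18] with an eigenvalue estimate. The case $k=n$ of that estimate is related to Widom's asymptotics for circular arcs [19].

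## 3. Specification of the Problem and Statement of Results

### 3.1. Controllers With Finite Memory

An **$N$-state controller** has an internal state $z_t\in\{1,\dots,N\}$ and obeys

$$(z_{t+1},u_t)=f_t(z_t,x_t,\omega). \tag{3}$$

The $f_t$ are arbitrary Borel maps which do not depend on the plant. The random seed $\omega$ is independent of the plant and the noise. The memory of the controller is $\log_2N$ bits. This includes all weights, filter states and stored observations.

**Theorem 1 (memory threshold).** *Fix $a>1$ and $0<\varepsilon<1$. For all sufficiently large $n$, the following hold for plant (1).*

*(a) There is a deterministic, time-invariant controller with at most $a^{(1+\varepsilon)n^2/2}$ states and a fixed initial internal state such that*

$$\limsup_{t\to\infty}|x_t|\le C(a,\varepsilon)\sqrt n$$

*for every $B\in O(n)$, every $x_0$, and every sequence $w_t\in[-1,1]^n$.*

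*(b) Let $B$ have law $\mu$, and let the $w_t$ be uniform on $[-1,1]^n$, independent of each other and of $(B,\omega,z_0,x_0)$. Take any controller with at most $a^{(1-\varepsilon)n^2/2}$ states. Even if $(z_0,x_0)$ depends on $B$,*

$$\Pr\Big\{\max_{\tau\le t<\tau+n}|x_t|\le a^{\varepsilon n/5}\Big\}\le2^{1-n}\qquad\text{for every }\tau\ge1 .$$

By Fatou's lemma, part (b) implies $\limsup_t|x_t|\ge a^{\varepsilon n/5}$ with probability at least $1-2^{1-n}$.

### 3.2. Long-Term Memory With Unlimited Working Memory

Now set $w_t=0$ and consider the response to a single disturbance $x_0$. A **policy** is a sequence of Borel maps $u_t=\pi_t(x_0,\dots,x_t,\omega)$. It may store and process everything it sees. A **bank** is a list of $N$ policies.

The index of the policy in use represents $\log_2N$ bits of long-term memory. It may be any function of the plant, and so may summarize any amount of earlier experience.

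A bank of deterministic policies has **overshoot** at most $\Gamma$ on a class of plants if, for each plant, some policy in the bank ensures $\sup_t|x_t|\le\Gamma$ for all $|x_0|=1$. Let $\Gamma^*(n,N)$ be the infimum of $\Gamma$ over such banks of size $N$, for the class (1).

**Theorem 2 (tradeoff).** *Let $a>1$, $n\ge2$ and $N\ge1$, and put*

$$d=\max\big\{0,\ n-\sqrt{2\log_aN}\big\}.$$

*For the noise-free plant (1),*

$$\frac{a^{d-1}}{3\sqrt n}\ \le\ \Gamma^*(n,N)\ \le\ 120\,n^{20}a^{d+3}. \tag{4}$$

*The policies which give the upper bound bring the state to zero by time $n+1$.*

*The lower bound also holds for typical plants and randomized policies. For any bank, any unit $x_0$ and any $0<\gamma<1$, with probability at least $1-\gamma$ over $B\sim\mu$ and $\omega$, all $N$ policies have $\max_{t<n}|x_t|>\gamma a^{d-1}/(3\sqrt n)$.*

### 3.3. Plants With Both Matrices Unknown

Let $n=p\nu$ and $\kappa\ge2$. Let $\mathcal P$ be the class of plants $x_{t+1}=Ax_t+Bu_t$ with $p$ inputs such that, with $\bar A=A/a$,

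$$\|A\|\le a,\qquad\|B\|\le1,\qquad\big\|[B,\bar AB,\dots,\bar A^{\nu-1}B]^{-1}\big\|\le\kappa. \tag{5}$$

These plants are uniformly controllable in $\nu$ steps. The class has nonempty interior in the space of all pairs $(A,B)$.

**Theorem 3 (general plants).** *Let $a>1$ and $n\ge3$.*

*(a) Suppose that $\nu$ divides $L$ and $L$ divides $n$. There is a list of at most $(L\kappa)^{C\nu n^2}a^{(1+2/L)n^2/2}$ gain matrices which contains, for each plant in $\mathcal P$, a gain $K$ with*

$$\|(A+BK)^t\|\le(\nu\kappa)^{C\nu}(2a)^L\,2^{-t}\qquad(t\ge0).$$

*(b) Every bank of $N$ policies with overshoot at most $\Gamma$ on $\mathcal P$ satisfies*

$$N\,\Gamma^n\ge\tfrac12e^{-n^2}\big(a/8\nu^2\big)^{(n-1)(n-2)/2}.$$

To compare the two parts, fix $\varepsilon$, $\nu$, $\kappa$ and a multiple $L\ge4/\varepsilon$ of $\nu$. Let $a$ be sufficiently large, and let $n$ be a sufficiently large multiple of $L$. Then $a^{(1+\varepsilon)n^2/2}$ fixed gains give an overshoot bounded independently of $n$. Any bank of at most $a^{(1-\varepsilon)n^2/2}$ policies has overshoot at least $a^{\varepsilon n/4}$.

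## 4. Which Memories Are Too Small?

### 4.1. Introduction and Summary

After $t<n$ steps, a controller has acted on plant (1) in at most $t$ directions. In every orthogonal direction the disturbance has grown by the factor $a^t$. A policy therefore succeeds only if the directions it has not reached happen to be almost empty. We compute the probability of that event and sum over the possible contents of the memory.

### 4.2. Lemma on Unexplored Directions

**Lemma 1.** *Fix a policy, its seed, $x_0$ and the disturbances. Let $x_t^\circ$ be the trajectory of (1) with zero input. If $B\sim\mu$, there is a random matrix $Q=[q_0,\dots,q_{n-1}]$ with law $\mu$ such that*

$$\langle q_t,x_t\rangle=\langle q_t,x_t^\circ\rangle\qquad(0\le t<n). \tag{6}$$

*Moreover, for any fixed unit vector $e$, any nonempty index set $\mathcal T$, and any $\delta_t>0$,*

$$\Pr\{|\langle q_t,e\rangle|\le\delta_t\text{ for all }t\in\mathcal T\}\le\prod_{t\in\mathcal T}3\sqrt n\,\delta_t. \tag{7}$$

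Proof: Apply Gram–Schmidt to the inputs to obtain orthonormal vectors $v_0,\dots,v_{n-1}$ with $u_t\in\operatorname{span}(v_0,\dots,v_t)$. When $u_t$ gives no new direction, choose $v_t$ by a fixed Borel rule. Put $q_t=Bv_t$.

By induction, $x_t$, $u_t$ and $v_t$ are functions of $q_0,\dots,q_{t-1}$. Given those vectors, $B$ is uniform among the orthogonal matrices which send $v_j$ to $q_j$ for all $j<t$. Thus $q_t$ is uniform on the unit sphere orthogonal to its predecessors, and $Q$ has law $\mu$. Equation (6) holds because $x_t-x_t^\circ$ lies in $\operatorname{span}(q_0,\dots,q_{t-1})$.

The vector $Q^Te$ has the law of $g/|g|$, where $g$ is standard Gaussian. This direction is independent of $|g|$, and $\Pr\{|g|^2\le2n\}\ge\frac12$. Hence the left side of (7) is at most

$$2\Pr\{|g_t|\le\sqrt{2n}\,\delta_t\text{ for all }t\in\mathcal T\}\le2\prod_{t\in\mathcal T}2\sqrt{n/\pi}\,\delta_t .$$

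Since $4/\sqrt\pi<3$, (7) follows. QED.

### 4.3. The Lower Bound in Theorem 2

The claim is immediate when $d=0$, because $|x_0|=1$. Otherwise put $k_*=\sqrt{2\log_aN}$ and $k=\max\{1,\lceil k_*\rceil\}\le n$.

Here $x_t^\circ=a^tx_0$. By (6), a policy with $\max_{t<n}|x_t|\le\Gamma$ has $|\langle q_t,x_0\rangle|\le\Gamma a^{-t}$. Apply (7) to $t=n-k,\dots,n-1$ and sum over the bank. The probability that some policy succeeds is at most

$$N\Big(3\sqrt n\,\Gamma a^{-n+(k+1)/2}\Big)^k\le\Big(3\sqrt n\,\Gamma a^{-n+k_*+1}\Big)^k, \tag{8}$$

since $N^{1/k}\le a^{k_*/2}$ and $k\le k_*+1$. For $\Gamma=\gamma a^{d-1}/(3\sqrt n)$, the right side is $\gamma^k\le\gamma$. Letting $\gamma\uparrow1$ gives the lower bound in (4). QED.

### 4.4. Proof of Theorem 1(b)

There is one new difficulty. The plant state $x_\tau$ depends on $B$, so the controller might use the plant itself as extra memory. The noise limits how much can be stored in that way.

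Put $\Gamma=a^{\varepsilon n/5}$, and take $n$ large enough that $\Gamma\ge n^{3/2}$. Let $W=(w_\tau,\dots,w_{\tau+n-2})$. For fixed $(x,\omega,W)$, let $E(x,\omega,W)$ be the set of $B$ for which some internal state at time $\tau$, together with $x_\tau=x$, keeps $|x_{\tau+t}|\le\Gamma$ for $0\le t<n$. Define

$$y(x)=x+\sum_{j=0}^{n-2}a^{-j-1}w_{\tau+j}.$$

After $t$ steps, the uncontrolled trajectory from $x$ differs from $a^ty(x)$ by at most $n^{3/2}\le\Gamma$. Each internal state defines a policy. By (6), its success requires $a^t|\langle q_t,y(x)\rangle|\le2\Gamma$ for all $t<n$. If $|y(x)|\ge\frac12$, then (7) gives

$$\mu\big(E(x,\omega,W)\big)\le N(12\sqrt n\,\Gamma)^na^{-n(n-1)/2}. \tag{9}$$

Given $(B,\omega,W)$, the vector $x_\tau$ has a density bounded by $2^{-n}$, because it contains the independent summand $w_{\tau-1}$. In particular, $\Pr\{|y(x_\tau)|<\frac12\}\le2^{-n}$.

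On the remaining event, bound this density by $2^{-n}$ and integrate over $|x|\le\Gamma$, a set of volume at most $(2\Gamma)^n$. Since $B$ is independent of $(\omega,W)$, Fubini's theorem and (9) bound the probability in Theorem 1(b) by

$$2^{-n}+N(12\sqrt n\,\Gamma^2)^na^{-n(n-1)/2}.$$

For $N\le a^{(1-\varepsilon)n^2/2}$, the second term is at most $a^{-\varepsilon n^2/10+O(n\log n)}$, with the implied constant depending on $a$. This is less than $2^{-n}$ for large $n$. QED.

## 5. New Designs Which Attain the Limit

### 5.1. Introduction and Summary

The lower bound used only one initial state, whereas a stored policy must handle all of them. This section shows that the same amount of memory is nevertheless enough.

The memory selects an orthogonal matrix $K$ from a fixed list, so that $k$ eigenvalues of $U=BK$ lie on an arc around $1$. A two-step recurrence controls those eigenvalues. The other $n-k$ are learned during the transient, at a cost of one factor of $a$ each. The main task is to show that a list of about $a^{k^2/2}$ matrices suffices.

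### 5.2. Lemma on the Two-Step Law

For $0<\rho\le1$, define polynomials by

$$P_{-1}=0,\qquad P_0=1,\qquad P_{t+1}(z)=(1-z)P_t(z)+\rho^2zP_{t-1}(z). \tag{10}$$

**Lemma 2.** *For $t\ge0$, $P_t$ has degree at most $t$ and $P_t(0)=1$. If $|z|=1$ and $|z-1|\le2\rho$, then $|P_t(z)|\le(t+1)\rho^t$.*

Proof: The first two claims follow by induction. Put $z=e^{i\psi}$ and $P_t(z)=(-i\rho e^{i\psi/2})^tY_t$. Then (10) becomes

$$Y_{t+1}=2\rho^{-1}\sin(\psi/2)\,Y_t-Y_{t-1}.$$

Thus $Y_t$ is the Chebyshev polynomial of the second kind, evaluated at $\rho^{-1}\sin(\psi/2)\in[-1,1]$. Its absolute value there is at most $t+1$. QED.

To use the lemma, let $0<\lambda<1$ and $\rho=\lambda/a$, and apply

$$u_t=-K(ax_t-\lambda^2x_{t-1}). \tag{11}$$

Without noise, the closed loop has the solution

$$x_t=a^tP_t(U)x_0+\lambda^2a^{t-1}P_{t-1}(U)Ux_{-1}. \tag{12}$$

The matrix $U$ is normal. So if $\|U-I\|\le2\rho$ and $x_{-1}=0$, then $|x_t|\le(t+1)\lambda^t|x_0|$, whatever the dimension.

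### 5.3. Lemma on the Volume of Good Matrices

For a polynomial $p$, let $\|p\|_\infty$ be its maximum modulus on the unit circle. Let $\mathcal G(k,\rho,D)$ consist of those $U\in O(n)$ whose eigenvalues, counted with multiplicity, can be divided into two groups:

(1) $k$ eigenvalues with $|z-1|\le2\rho$;

(2) the remaining eigenvalues $z_1,\dots,z_{n-k}$, with $\big\|\prod_j(z-z_j)\big\|_\infty\le D$.

**Lemma 3.** *If $2\le k\le n$, $n-k$ is even, and $0<\rho\le1$, then*

$$\mu\big(\mathcal G(k,\rho,8n)\big)\ge n^{-15k}\rho^{k(k-1)/2}.$$

Proof: Write $n=2m+\chi$ with $\chi\in\{0,1\}$. A matrix in $SO(n)$ has eigenvalues $e^{\pm i\psi_1},\dots,e^{\pm i\psi_m}$, together with $1$ if $\chi=1$. Put $X_j=2\cos\psi_j$. Weyl's formula [20, ch. 3] gives the joint density of the angles, relative to $\prod_jd\psi_j/\pi$ on $[0,\pi]^m$:

$$\Delta_n=\frac{2^{1-\chi-m}}{m!}\prod_{i<j}(X_i-X_j)^2\prod_j(2-X_j)^\chi. \tag{13}$$

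Write $n-k=2r$ and $k=2s+\chi$. Rename the last $s$ variables $Y_1,\dots,Y_s$, and put $f(y)=\prod_{i\le r}(y-X_i)$. Since $2^{-\chi-s}r!/m!\ge\frac12n^{-s}$,

$$\Delta_n\ge\tfrac12n^{-s}\,\Delta_{2r}(X)\;f(2)^\chi\prod_jf(Y_j)^2\prod_{i<j}(Y_i-Y_j)^2\prod_j(2-Y_j)^\chi, \tag{14}$$

where $\Delta_0=1$.

Condition (1) holds when every $Y_j$ lies in $\mathcal I=[2-4\rho^2,2]$. Let $\alpha$ be the arcsine probability measure on $\mathcal I$. We use the classical identity

$$\int\log|y-Y|\,d\alpha(Y)=\log\rho^2\qquad(y\in\mathcal I). \tag{15}$$

Also define the probability measure $\beta=(2s\alpha+\chi\delta_2)/k$, where $\delta_2$ is the point mass at $2$.

*Step 1: the free eigenvalues.* Let $X$ have density $\Delta_{2r}$. It then describes a uniform matrix $V\in SO(2r)$, whose characteristic polynomial $p$ satisfies $|p(e^{i\theta})|=|f(2\cos\theta)|$. We claim that, with probability at least $\frac12$,

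$$\|p\|_\infty\le8n\qquad\text{and}\qquad\int\log|f|\,d\beta\ge-12\log n. \tag{16}$$

This is trivial when $r=0$, so assume $r\ge1$.

Up to sign, the coefficients of $p$ are the traces of the exterior powers of $V$. These are irreducible characters of $O(2r)$. They have mean square $1$ on $O(2r)$, and hence at most $2$ on $SO(2r)$. Therefore

$$\mathbb E\|p\|_\infty\le\sqrt2\,(2r+1)\le2n.$$

The one-point density of the angles of $V$ is $\pi^{-1}\big(r+\sum_{j=1}^{r-1}\cos2j\psi\big)$ [20, ch. 3]. We also have the Fourier series

$$\log|2\cos\theta-2\cos\psi|=-2\sum_{j\ge1}\frac{\cos j\theta\,\cos j\psi}{j}.$$

Together they give, for every $\theta$,

$$\mathbb E\log|f(2\cos\theta)|=-\sum_{j=1}^{r-1}\frac{\cos2j\theta}{2j}\ge-\log n .$$

Thus the nonnegative variable $Z=\log\|p\|_\infty-\int\log|f|\,d\beta$ has mean at most $3\log n$. By Markov's inequality, each of the events $\|p\|_\infty>8n$ and $Z>12\log n$ has probability at most $\frac14$. Since $p$ is monic, $\|p\|_\infty\ge1$. This proves the claim.

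*Step 2: the eigenvalues on the arc.* Fix $X$ satisfying (16). On $\mathcal I$, the density of $d\psi/\pi$ relative to $\alpha$ is

$$h(Y)=\sqrt{\frac{Y-2+4\rho^2}{Y+2}}\ \ge\ \tfrac12\sqrt{Y-2+4\rho^2}.$$

By (15), $\int\log h\,d\alpha\ge\log(\rho/2)$.

Integrate the factors of (14) which follow $\Delta_{2r}(X)$ over $Y\in\mathcal I^s$. By Jensen's inequality with respect to $\alpha^{\otimes s}$, the logarithm of this integral is at least

$$k\int\log|f|\,d\beta+\big(s(s-1)+\chi s\big)\log\rho^2+s\log(\rho/2).$$

The coefficient of $\log\rho$ is $2s^2-s+2\chi s=k(k-1)/2$. So the integral is at least $n^{-12k}2^{-s}\rho^{k(k-1)/2}$.

Finally, $SO(n)$ has measure $\frac12$ in $O(n)$, and (16) has probability at least $\frac12$. Hence

$$\mu\big(\mathcal G(k,\rho,8n)\big)\ge\tfrac18(2n)^{-s}n^{-12k}\rho^{k(k-1)/2}\ge n^{-15k}\rho^{k(k-1)/2}.$$

QED.

### 5.4. Lemma on Covering

**Lemma 4.** *For $k$ and $\rho$ as in Lemma 3, there is a list of at most $n^{18k}\rho^{-k^2/2}$ orthogonal matrices $K_i$ such that every $B\in O(n)$ has $BK_i\in\mathcal G(k,\rho,60n)$ for some $i$.*

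Proof: Put $\delta=\rho/n^2$ and $\rho'=\rho-\delta$. Suppose that $U\in\mathcal G(k,\rho',8n)$, and that $U'\in O(n)$ is within $\delta$ of $U$ in Frobenius norm. By the Hoffman–Wielandt theorem [21], their eigenvalues can be matched with errors at most $\delta$. The first group for $U'$ then satisfies $|z-1|\le2\rho$.

Let $p$ and $\tilde p$ be the monic polynomials of the second groups. On the circle $|z|=1+1/n$, each factor of $\tilde p$ has modulus at most $1+1/n$ times that of the matching factor of $p$. On the same circle, $|p(z)|\le|z|^{n-k}\|p\|_\infty\le8en$. The maximum principle gives $\|\tilde p\|_\infty\le8e^2n\le60n$. Thus $U'\in\mathcal G(k,\rho,60n)$.

It is therefore enough to arrange $BK_i\in\mathcal G(k,\rho',8n)$ for every $B$ in a Frobenius $\delta$-net of $O(n)$. There is such a net with at most $(3\sqrt n/\delta)^{n^2}$ points. The logarithm of this number is at most $\frac32n^3/\rho$.

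Draw $K_1,\dots,K_N$ independently from $\mu$. By Lemma 3 and Bernoulli's inequality, each draw serves a given net point with probability at least

$$q=\tfrac12n^{-15k}\rho^{k(k-1)/2}.$$

If $Nq>\frac32n^3/\rho$, a union bound shows that all net points are served with positive probability. Since $k\ge2$, this needs at most $4n^{15k+3}\rho^{-k^2/2}\le n^{18k}\rho^{-k^2/2}$ matrices. QED.

### 5.5. Learning the Rest: The Upper Bound in Theorem 2

Fix an orthogonal $K$ and put $U=BK$. Starting from $y_0=0$, the input $u_t=a^{t+1}K(y_{t+1}-y_t)$ produces

$$x_t=a^t(x_0+Uy_t). \tag{17}$$

So a policy may choose $y_{t+1}$ freely at time $t$, and it then learns $Uy_{t+1}$.

Let $\mathcal K_t=\operatorname{span}(x_0,Ux_0,\dots,U^{t-1}x_0)$, with $\mathcal K_0=\{0\}$. Until it stops, our policy keeps $y_1,\dots,y_t$ a basis of $\mathcal K_t$. It therefore knows $U$ on $\mathcal K_t$, and it knows the space $\mathcal K_{t+1}$. At time $t$ it computes

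$$r_t=\min_{y\in\mathcal K_t}|x_0+Uy|$$

and the minimizer $y^*$. It then acts as follows:

(1) If $r_t=0$, it sets $y_{t+1}=y^*$, which gives $x_{t+1}=0$, and applies zero input afterwards.

(2) If $r_t>0$, then $\dim\mathcal K_{t+1}=t+1$. It sets $y_{t+1}=y^*+r_tv$, where $v\in\mathcal K_{t+1}$ is a unit vector orthogonal to $\mathcal K_t$.

Case (2) can occur only for $t\le n-1$, so $x_{n+1}=0$. In both cases,

$$|x_{t+1}|\le2a^{t+1}r_t. \tag{18}$$

By definition, $r_t\le|p(U)x_0|$ for every real polynomial $p$ of degree at most $t$ with $p(0)=1$. Taking real parts extends this to complex polynomials.

Suppose now that $U\in\mathcal G(k,1/a,60n)$, and put $\ell=n-k$. For $t\le\ell$, use $r_t\le1$. For $\ell<t\le n-1$, use

$$p(z)=P_{t-\ell}(z)\prod_{j=1}^{\ell}(1-z/z_j),\qquad\rho=1/a.$$

This polynomial vanishes on the second group of eigenvalues. By Lemma 2, its modulus on the first group is at most $60n^2a^{\ell-t}$. Equation (18) gives

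$$\sup_t|x_t|\le120\,n^2a^{n-k+1}. \tag{19}$$

Given $N$, let $k$ be the largest integer with the parity of $n$ such that

$$k\le\min\big\{n,\ \sqrt{2\log_aN}-18\log_an\big\}.$$

If $k\ge2$, the list of Lemma 4 has size at most

$$n^{18k}a^{k^2/2}\le a^{(k+18\log_an)^2/2}\le N.$$

If $k\le1$, use the single matrix $K=I$. Then (18) gives overshoot at most $2a^n$, so (19) still holds.

In either case, $n-k\le d+18\log_an+2$. Substitution into (19) gives the upper bound in (4). QED.

### 5.6. A Complete Finite-State Design: Proof of Theorem 1(a)

In this subsection, constants may depend on $a$ and $\varepsilon$. Put $\lambda_0=a^{-\varepsilon/2}$, fix $\lambda\in(\lambda_0,1)$, and set

$$\rho_0=\lambda_0/a,\qquad\rho=\lambda/a,\qquad\eta=(\rho-\rho_0)/3.$$

Lemma 4 with $k=n$ gives at most $n^{18n}\rho_0^{-n^2/2}$ matrices $K_i$, one of which satisfies $\|BK_i-I\|\le2\rho_0$. The controller first searches this list and then runs a rounded version of (11).

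#### 5.6.1. The Search

Let $\mathcal V$ be an $\eta$-net of the unit sphere with at most $(3/\eta)^n$ points. The controller steps through the pairs $(i,v)$, with $v\in\mathcal V$, and applies

$$u_t=h_tK_iv,\qquad h_t=(a|x_t|+\sqrt n)/\eta.$$

Then $x_{t+1}/h_t$ is within $\eta$ of the unit vector $BK_iv$. Hence $x_{t+1}/|x_{t+1}|$ is within $2\eta$ of it. The pair passes if

$$\big|x_{t+1}/|x_{t+1}|-v\big|\le2\rho_0+2\eta.$$

On a failure, the controller moves to the next index. It permanently accepts the first index which passes for every $v$. Only the current pair needs to be stored.

An index with $\|BK_i-I\|\le2\rho_0$ always passes, so the search ends. For the accepted index, $|(BK_i-I)v|\le2\rho_0+4\eta$ on the net. Therefore $U=BK_i$ satisfies $\|U-I\|\le2\rho_0+6\eta=2\rho$.

#### 5.6.2. Regulation With a Finite Register

The state may now be arbitrarily large. We store the previous state in floating-point form, keeping its exponent only modulo a constant.

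For pairs $\zeta=(x,m)$, put $|\zeta|=\max\{|x|,|m|\}$ and

$$F(x,m)=\big(a(I-U)x+\lambda^2Um,\ x\big).$$

By (12) and Lemma 2, $|F^t\zeta|\le C(t+1)\lambda^t|\zeta|$. Fix $\theta\in(\lambda,1)$ and define $\|\zeta\|_*=\sup_{t\ge0}\theta^{-t}|F^t\zeta|$. Then

$$|\zeta|\le\|\zeta\|_*\le C_1|\zeta|,\qquad\|F\zeta\|_*\le\theta\|\zeta\|_*, \tag{20}$$

where $C_1$ does not depend on $n$ or $B$. Choose $R\ge1$ and a positive integer $M$ such that

$$\theta':=\theta+C_1/R<1,\qquad2^{3-M}C_1\le\theta'.$$

At time $t$ the controller has $x_t$ and a decoded vector $m_t$, which is zero on the first step after the search. Put $\zeta_t=(x_t,m_t)$. The controller proceeds as follows:

(1) It applies $u_t=-K_i(ax_t-\lambda^2m_t)$.

(2) It finds the least integer $e_t\ge0$ with $|\zeta_t|\le2^{e_t}R\sqrt n$. It stores $e_t\bmod M$ and a nearest integer vector $g_t$ to $2^{-e_t}x_t$.

(3) On observing $x_{t+1}$, it finds the least $e'\ge0$ in the stored residue class with $|x_{t+1}|\le4\cdot2^{e'}R\sqrt n$. It sets $m_{t+1}=2^{e'}g_t$.

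Since $|x_{t+1}|\le3|\zeta_t|+\sqrt n\le4\cdot2^{e_t}R\sqrt n$, we always have $e'\le e_t$.

Suppose first that $e'=e_t$. The only errors are noise and rounding. Minimality of $e_t$ gives $2^{e_t}\sqrt n\le\sqrt n+2|\zeta_t|/R$, so

$$|\zeta_{t+1}-F\zeta_t|\le\sqrt n+|\zeta_t|/R.$$

Suppose instead that $e'<e_t$. Then $e'\le e_t-M$ and $e_t\ge1$, so $2^{e_t}R\sqrt n<2|\zeta_t|$. Both components of $\zeta_{t+1}$ have norm at most $4\cdot2^{e'}R\sqrt n$. Hence $|\zeta_{t+1}|\le2^{3-M}|\zeta_t|$.

In both cases, (20) gives

$$\|\zeta_{t+1}\|_*\le\theta'\|\zeta_t\|_*+C_1\sqrt n.$$

Thus $\limsup_t|x_t|\le C_1\sqrt n/(1-\theta')$.

Apart from the index, the controller stores a phase flag and either a point of $\mathcal V$ or one of at most $M(2R\sqrt n+2)^n$ register values. The total number of states is at most

$$n^{Cn}a^{(1+\varepsilon/2)n^2/2},$$

which is at most $a^{(1+\varepsilon)n^2/2}$ for large $n$. QED.

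## 6. Extension to Plants With Both Matrices Unknown

Since $O(n)$ has dimension about $n^2/2$, one might suspect that the factor $\frac12$ in (2) merely counts parameters. Theorem 3 shows that, for large $a$, the same factor holds for classes with up to $2n^2$ parameters.

### 6.1. Proof of Theorem 3(b)

Divide the state into $\nu$ blocks of size $p$. Let $B$ insert the input into the first block. Let $S_0$ move each block to the next and discard the last. Take

$$A=a\Big(1-\frac1{2\nu^2}\Big)S_0+\sigma G,\qquad\sigma=\frac a{8\nu^2},$$

where $G$ has independent $N(0,1/n)$ entries.

The standard bound $\mathbb E\|G\|\le2$ shows that $\|G\|\le4$ with probability at least $\frac12$. On that event, $\|A\|\le a$ and $\|\bar A^j-S_0^j\|\le j/\nu^2$. The controllability matrix in (5) is then within $\frac12$ of $I$, so the plant lies in $\mathcal P$.

Now fix one policy and a unit $x_0$, and do not condition on that event. Let $r_t$ be the distance from $x_t$ to $\operatorname{span}(x_0,\dots,x_{t-1})$, with $r_0=1$.

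The history through time $t$ reveals $G$ only on that span. Consider the component of $x_{t+1}$ orthogonal to $x_0,\dots,x_t$, which lies in a space of dimension $m=n-t-1$. Given the history, it is a fixed vector plus $r_t\sigma n^{-1/2}g$, where $g$ is standard Gaussian in that space. In particular, $r_{t+1}>0$ almost surely when $m\ge1$.

Shifting a centered Gaussian cannot increase the probability of a ball about the origin [22]. Hence, for $m\ge2$,

$$\mathbb E\big[(r_{t+1}/r_t)^{1-m}\mid\text{history}\big]\le\Big(\frac{\sqrt n}{\sigma}\Big)^{m-1}\mathbb E|g|^{1-m}=\sigma^{1-m}\,\frac{\sqrt\pi\,(n/2)^{(m-1)/2}}{(m/2-1)!}\le e^n\sigma^{1-m}.$$

The last step uses $x^y/y!\le e^x$ for $x,y\ge0$, with factorials defined by the gamma function.

Apply this estimate successively for $t=0,\dots,n-3$. The product of the powers of the ratios telescopes, leaving

$$\mathbb E\prod_{j=1}^{n-2}r_j^{-1}\le e^{n^2}\sigma^{-(n-1)(n-2)/2}. \tag{21}$$

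If $\sup_t|x_t|\le\Gamma$, the product in (21) is at least $\Gamma^{-n}$. By Markov's inequality, one policy succeeds with probability at most $\Gamma^ne^{n^2}\sigma^{-(n-1)(n-2)/2}$. The $N$ policies together must succeed with probability at least $\frac12$. QED.

### 6.2. Proof of Theorem 3(a)

We use the standard controller form [23]. Consider $y^+=Fy+Gv$, where $G$ has $b$ columns, $n=bL$, and $W=[G,FG,\dots,F^{L-1}G]$ is invertible. Let $R$ be the last block row of $W^{-1}$, and let $T$ have block rows $R,RF,\dots,RF^{L-1}$.

Then $RF^jG=0$ for $j<L-1$, and $RF^{L-1}G=I$. After reversal of its block columns, $TW$ is block triangular with identity diagonal. So $T$ is invertible, and $z=Ty$ obeys

$$z_j^+=z_{j+1}\quad(j<L),\qquad z_L^+=RF^Ly+v. \tag{22}$$

#### 6.2.1. A Coarse Description

First apply this form to $(\bar A,B)$, with $\nu$ blocks of size $p$. By (5), $\|T\|\le\nu\kappa$. Inverting the triangular matrix by a finite geometric series gives $\|T^{-1}\|\le(\nu\kappa)^{C\nu}$.

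The feedback $-R\bar A^\nu x$ leaves $p$ delay lines of length $\nu$. Further feedback joins them end to end into $b=n/L$ lines of length $L$. Thus there are $T_0$, $K_0$ and a fixed selection matrix $H$ such that the pair

$$F=T_0(\bar A+BK_0)T_0^{-1},\qquad G=T_0BH \tag{23}$$

equals $(S,E)$, where $S(z_1,\dots,z_L)=(z_2,\dots,z_L,0)$ and $Ev=(0,\dots,0,v)$. The norms of $T_0$, $T_0^{-1}$ and $K_0$ are at most $\Lambda=(\nu\kappa)^{C\nu}$.

Within these bounds, (23) is $C\Lambda^4$-Lipschitz in $(T_0,K_0)$. Round this pair to a net of mesh $cL^{-3}\Lambda^{-4}$ within the same bounds. The net has at most $(L\kappa)^{C\nu n^2}$ points. After rounding, $(F,G)$ is within $\delta$ of $(S,E)$, where $\delta$ is a small constant times $L^{-3}$.

Now form $W$, $R$ and $T$ for this pair $(F,G)$. At $(S,E)$, the matrix $W$ is a permutation, $T=I$, and $RF^L=0$. The perturbation changes each $F^j$, for $j\le L$, by at most $CL\delta$. It changes $W$ and $R$ by at most $CL^2\delta$, and $T$ by at most $CL^3\delta$. For $c$ small enough, therefore,

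$$\|T-I\|\le\tfrac12,\qquad\|Y\|\le1,\qquad\text{where }Y=RF^L. \tag{24}$$

#### 6.2.2. A Fine Description

Apply $v=Jy$, where $J$ is $b\times n$. The last equation of (22) becomes $z_L^+=\sum_jD_jz_j$, with

$$[D_1,\dots,D_L]=(Y+J)T^{-1}.$$

Put $\eta=1/(4a)$. Call $J$ *good* if $\|D_j\|\le\eta^{L+1-j}$ for all $j$, and *very good* if half these bounds hold.

For a good $J$, the first block $f_t=z_1(t)$ satisfies

$$|f_{t+L}|\le\sum_{i=1}^L\eta^i|f_{t+L-i}|.$$

Induction gives $|f_t|\le(2\eta)^{t-L}|z(0)|$, and hence $|z(t)|\le2(2\eta)^{t-L}|z(0)|$. The gain $K=a(K_0+HJT_0)$ has $A+BK=aT_0^{-1}(F+GJ)T_0$. Therefore

$$\|(A+BK)^t\|\le6\Lambda^2(2a)^L2^{-t}.$$

It remains to list a good $J$ for every pair $(Y,T)$ satisfying (24). Every very good $J$ has norm at most $2$. Draw the $L$ square blocks of $J$ independently and uniformly from the operator-norm ball of radius $2$. By a change of variables, the probability that $J$ is very good is

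$$|\det T|^b\prod_{i=1}^L(\eta^i/4)^{b^2}\ \ge\ 8^{-nb}\eta^{n(n+b)/2}. \tag{25}$$

A very good $J$ stays good if $Y$ and $T$ each move by at most $\eta^L/28$ within (24). A net of that mesh has logarithmic size at most $Cn^2L\log(4a)$. Random sampling, as in Lemma 4, gives a list of at most

$$Cn^2L\log(4a)\,8^{nb}(4a)^{n(n+b)/2}\le C^{n^2}a^{(1+2/L)n^2/2}$$

matrices $J$. Combining this list with the coarse net proves Theorem 3(a). QED.

## 7. Interpretation of the Results

**The cost constraint.** Theorem 1 shows that a budget of order $n^2$, as in [1], cannot be reduced when it is measured in bits. For fixed $a>1$, a controller with $o(n^2)$ bits of total state cannot prevent exponentially large bursts on all plants (1). This includes any design which keeps $O(n)$ adaptive gains and filter states at $O(\log n)$ bits each. Further training cannot help, since the bound holds at every time.

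**Multiple models.** By Theorem 2, a bank needs $a^{(1/2-o(1))n^2}$ members to keep the overshoot subexponential, even when every member is itself adaptive. This puts Werbos's doubt about multiple models in quantitative form. At the threshold, adaptive members offer no leading-order advantage: Lemma 4 and the fixed linear laws (11) already attain it.

**Partial knowledge.** Apart from polynomial factors, $\frac12k^2\log_2a$ stored bits save $k$ steps of uncontrolled growth. One quarter of the threshold memory therefore reduces the overshoot from about $a^n$ to about $a^{n/2}$.

**Looking beyond the next step.** Suppose that a list of fixed gains must keep the tracking error $|x|^2$ from increasing at any step, for $B=I$ and all $\|A\|\le a$. Unit balls must then cover a ball of radius $a$ in $n^2$ dimensions, which takes at least $a^{n^2}$ gains. For large $a$, Theorem 3 needs only about half as many bits. The saving comes from letting the Liapunov function depend on the plant, which is the role assigned to the Critic in [1].

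**What remains open.** The lists of matrices come from random selection, and we have not charged for the fixed tables which describe them. The search in section 5.6.1 can produce an enormous initial transient. The policies of section 5.5 rely on exact, noise-free observations. For the class $\mathcal P$, we have identified the constant only in the limit of large $a$. Its value at fixed $a$, and the existence of an efficient learning rule which operates at the threshold, are not settled here.
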